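# Big-M shadow prices in infinite staircase linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs with infinitely many variables and constraints in lower staircase form. Under a regularity assumption, Romeijn and Smith characterized the primal-dual pairs for which strong duality holds, but such pairs need not exist. We remove the assumption and prove existence. To do so, we allow prices to contain powers of an infinitely large constant M, and we retain a boundary term in the dual objective. Examples show that both changes are needed. Whenever the primal value is finite, this dual attains it, and its optimal solutions are exactly the shadow prices for changes in finitely many right hand sides. If infinitely many of the matrices linking successive periods have rank at most r, polynomials in M of degree r suffice, and this bound is sharp. Under the same rank condition, real shadow prices exist if and only if no relaxation of finitely many constraints has infinite marginal value. This leads to primal criteria for strong duality with the ordinary dual, which we apply to multi-item production planning.

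## 1 Introduction

This paper concerns the staircase linear program

$$\min\ C(x)=\sum_{i=1}^\infty c_i'x_i \tag{P}$$

subject to

$$A_{i,i-1}x_{i-1}+A_{ii}x_i\ge b_i,\qquad x_i\ge0\qquad(i=1,2,\ldots) \tag{1}$$

and its ordinary dual

$$\max\ B(y)=\sum_{i=1}^\infty b_i'y_i \tag{D}$$

subject to

$$A_{ii}'y_i+A_{i+1,i}'y_{i+1}\le c_i,\qquad y_i\ge0\qquad(i=1,2,\ldots). \tag{2}$$

Here $c_i,x_i\in\mathbb R^{n_i}$ and $b_i,y_i\in\mathbb R^{m_i}$, and the term $A_{10}x_0$ is zero. In both problems, feasibility includes convergence of the objective series. We write $X$ and $Y$ for the feasible regions and $C^*$ for the infimum in (P).

Let $\tau_k(x,y)=y_{k+1}'A_{k+1,k}x_k$ denote the value of what period $k$ passes on to period $k+1$. Romeijn and Smith [18] impose the regularity assumption

$$\liminf_{k\to\infty}\tau_k(x,y)\ge0\qquad\text{for all }x\in X,\ y\in Y. \tag{R}$$

Their main result [18, theorem 3.7] says that, under (R), $x^*\in X$ and $y^*\in Y$ are optimal with equal values if and only if they satisfy complementary slackness and $\liminf_k\tau_k(x^*,y^*)=0$. We say that *strong duality holds for (P) and (D)* when optimal solutions with equal values exist. The theorem tests a proposed pair. The existence result derived from it needs bounds on the primal and dual solutions of the finite horizon truncations.

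We give a duality theorem that needs neither (R) nor bounds, and that supplies the prices. The constraints (2) are kept, but prices may contain powers of an infinitely large constant $M$, and $\tau_k$ enters the dual objective. The number of powers needed is governed by the *linking rank*

$$r=\liminf_{k\to\infty}\ \operatorname{rank}A_{k+1,k}.$$

It is finite whenever a bounded number of stocks is carried between periods, however large $n_i$ and $m_i$ become. Assuming that $C^*$ is finite, we prove the following.

1. The modified dual attains the value $C^*$. A feasible $x^*$ is optimal if and only if it satisfies complementary slackness and a transversality condition with some price system (theorem 3.5). For changes in finitely many right hand sides, the optimal dual solutions are exactly the shadow prices, and they determine all marginal values (theorem 4.1).
2. If $r<\infty$, the prices can be taken to be $y^0+My^1+\cdots+M^ry^r$ with real sequences $y^j$. This degree is best possible for every $r$ (example 3.7).
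3. If $r<\infty$, real shadow prices exist if and only if every relaxation of finitely many constraints has finite marginal value (theorem 4.2). This can fail when the ranks tend to infinity, however slowly.
4. If $r<\infty$ and (R) holds, strong duality for the unmodified pair (P) and (D) is equivalent to a condition involving no dual variables (theorem 4.5).

Grinold [6] and Grinold and Hopkins [7] showed that both weak and strong duality can fail for (P) and (D). Romeijn, Smith, and Bean [19] treated bounded variables. Ghate [5] allows more general matrices than ours. He chooses sequence spaces in which the order of summation can be interchanged, and gives sufficient conditions for a zero gap. Lahiri [12] gives sufficient conditions for a scalar state. Martin, Ryan, and Stern [14] show that interior point conditions bring in singular dual functionals, and Basu, Martin, and Ryan [1] study duality and pricing in the semi-infinite case. For conic programs in paired spaces, strong duality has characterizations of closedness type (see Khanh, Khoa, and Mo [11]). These presuppose an adjoint operator, which here means that $\tau_k$ vanishes in the limit. In growth theory, Weitzman [20] constructs support prices period by period under interiority assumptions.

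We borrow several ideas. Transversality relative to competing plans is in the spirit of Michel [15], and the scaling argument in corollary 4.4 follows Kamihigashi [10]. The criterion of theorem 4.2 is Gale's [4] in finite dimensions. Jeroslow and Kortanek [9] used an infinitely large $M$ for semi-infinite systems, and Borwein [2] studied lexicographic multipliers. Our argument for $r=\infty$ is lexicographic separation of the classical kind (compare Hausner and Wendel [8]). For $r<\infty$ we use the facial reduction of Borwein and Wolkowicz [3], treating polyhedral constraints separately as Lourenço, Muramatsu, and Tsuchiya [13] do in finite dimensions.

The new step is lemma 2.3. It shows that, with no interiority assumption, the extension of prices from one horizon to the next can fail in at most $r$ periods. This is why facial reduction terminates in our infinite dimensional setting.

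## 2 Mathematical preliminaries

Let $\mathbb M$ be the real vector space of finite sums $a=\sum_q a_qM^q$ with real coefficients and rational exponents $q\ge0$. A nonzero element is positive if its leading coefficient is positive. This orders $\mathbb M$ totally, and the constants form a copy of $\mathbb R$. A nonconstant element is either above all reals or below all reals. Hence

$$a\ge-\varepsilon\ \text{ for all real }\varepsilon>0\quad\Longrightarrow\quad a\ge0. \tag{3}$$

For a sequence in $\mathbb M$, let $\liminf_k a_k\in[-\infty,\infty]$ be the supremum of the reals $\alpha$ such that $a_k\ge\alpha$ for all large $k$. For real $\alpha$, we write $a_k\to\alpha$ if $a_k$ is eventually real and converges to $\alpha$.

A *price system* is a sequence of vectors $y_i\in\mathbb M^{m_i}$ satisfying (2). It has *degree at most* $\rho$ if its entries use only the exponents $0,1,\ldots,\rho$.

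Let $\Omega$ be the set of sequences $x$ for which $C(x)$ converges. Through theorem 4.2, we use only three facts about $\Omega$: it is convex, $C$ converges on it, and it is closed under changes of finitely many blocks $x_i$. Those results therefore also hold when (P) is restricted to any other set with these properties. Our remaining notation is

$$
\begin{aligned}
(Ax)_i&=A_{i,i-1}x_{i-1}+A_{ii}x_i\\
C_k(x)&=\textstyle\sum_{i\le k}c_i'x_i,\qquad B_k(y)=\sum_{i\le k}b_i'y_i\\
X_z&=\{x\in\Omega: x\ge0,\ Ax\ge z\}\\
v(z)&=\inf\{C(x):x\in X_z\}\\
Z_N&=\{d\in\textstyle\prod_i\mathbb R^{m_i}: d_i=0\text{ for }i>N\},\qquad Z=\bigcup_N Z_N\\
\mathbf 1^N&=\text{the element of $Z_N$ whose first $N$ blocks consist of ones}\\
y\cdot d&=\textstyle\sum_i y_i'd_i\qquad(d\in Z)\\
E&=\textstyle\bigcup_{d\in Z}X_{b+d},\ \text{the set of eventually feasible plans.}
\end{aligned}
$$

Prices will come from an extension theorem. For the rest of this section, $W$ is a real vector space of countable dimension, $e\in W$ is a fixed nonzero vector, and $K\subseteq W$ is convex. No closedness is assumed.

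**Definition 2.1** *An affine function on a subspace $L\subseteq W$, with values in $\mathbb R$ or $\mathbb M$, is* valid *if it is nonnegative on $K\cap L$. The set $K$ has* width at most $\rho$ *if $W$ is the union of an increasing sequence of finite dimensional subspaces $W_k$ such that*

$$K\cap W_k=P_k+S_k,$$

*where $P_k\subseteq W_k$ is a polyhedron, $S_k\subseteq W_k$ is convex, $S_k+\mathbb R_+e=S_k$, and $\dim S_k\le\rho+1$.*

The first lemma is standard convex analysis and is derived in the appendix. We write ri for relative interior.

**Lemma 2.2** *In a finite dimensional space $V$, let $L$ be a subspace, $P$ a polyhedron, and $S$ a convex set that meets $L-P$.*

*(a) If $L-P$ meets $\operatorname{ri}S$, then every real affine function on $L$ that is nonnegative on $(P+S)\cap L$ has a real affine extension to $V$ that is nonnegative on $P+S$.*

*(b) Otherwise, some real linear function on $V$ vanishes on $L$, is nonnegative on $P+S$, and is not constant on $S$.*

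**Lemma 2.3** *Let $K$ have width at most $\rho$. Let $L_1\subseteq L_2\subseteq\cdots$ be finite dimensional subspaces with union $W$, where $L_1$ contains $e$ and meets $K$. Then, for all but at most $\rho$ indices $j$, every valid real function on $L_j$ has a valid real extension to $L_{j+1}$. Consequently, for all large $j$, every valid real function on $L_j$ has a valid real extension to $W$.*

**Proof:** Fix $J$ and choose $k$ with $L_J\subseteq W_k$. For $j\le J$, put

$$H_j=S_k\cap(L_j-P_k).$$

These sets are nonempty, convex, and increasing in $j$, and each contains a half-line in the direction $e$. Let $F_j$ be the smallest face of $S_k$ containing $H_j$. Then $\operatorname{ri}H_j\subseteq\operatorname{ri}F_j$ (see [16, theorems 18.1 and 18.2]), so $L_j-P_k$ meets $\operatorname{ri}F_j$. If $p+s\in L_j$ with $p\in P_k$ and $s\in S_k$, then $s\in H_j$. Hence

$$K\cap L_j=(P_k+F_j)\cap L_j.$$

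Suppose $F_j=F_{j+1}$. By lemma 2.2(a), a valid real function on $L_j$ extends to an affine function on $W_k$ that is nonnegative on $P_k+F_j$. This set contains $K\cap L_{j+1}$, so the extension is valid on $L_{j+1}$.

The faces $F_j$ are nested, and their dimensions lie between $1$ and $\rho+1$. A proper face has smaller dimension [16, corollary 18.1.3]. Thus $F_j\ne F_{j+1}$ for at most $\rho$ indices $j<J$. Since $J$ is arbitrary, the first claim follows. The second follows by successive extension beyond the last exceptional index. □

**Theorem 2.4 (Extension)** *Let $L$ be a finite dimensional subspace that contains $e$ and meets $K$. Every valid real function $\ell$ on $L$ has a valid extension $g:W\to\mathbb M$. If $K$ has width at most $\rho$, then $g$ can be chosen to use only the exponents $0,1,\ldots,\rho$.*

**Proof:** The first claim is proved in the appendix. We prove the second by induction on $\rho$. By lemma 2.3, after discarding finitely many $W_k$, we may assume that each $W_k$ contains $L$ and that every valid real function on each $W_k$ has a valid real extension to $W$.

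Suppose first that $L-P_k$ meets $\operatorname{ri}S_k$ for some $k$. Then $\ell$ has a valid real extension to $W_k$ by lemma 2.2(a), and hence to $W$. This case always occurs when $\rho=0$, because $S_k$ is then one dimensional and $S_k\cap(L-P_k)$ contains a half-line.

Otherwise, $\rho\ge1$ and lemma 2.2(b) applies for every $k$. Extending the functions it provides, we obtain valid real linear functions $h_k$ on $W$ such that $h_k$ vanishes on $L$ and is not constant on $S_k$. Let $u_1,u_2,\ldots$ be a basis of $W$, and choose $\delta_k>0$ with $\delta_k|h_k(u_j)|\le2^{-k}$ for $j\le k$. Then

$$h=\sum_k\delta_kh_k$$

converges at every point of $W$. It is linear and valid, and it vanishes on $L$.

Fix $w_0\in K\cap L$, and for each $k$ write $w_0=p_k+s_k$ with $p_k\in P_k$ and $s_k\in S_k$. Any valid linear function $f$ that vanishes on $L$ satisfies

$$f(p)-f(p_k)=f(p+s_k)\ge0,\qquad f(s)-f(s_k)=f(p_k+s)\ge0$$

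for $p\in P_k$ and $s\in S_k$. Thus all the $h_j$ attain their minimum over $S_k$ at $s_k$. Since $h_k$ is not constant on $S_k$, neither is $h$.

Let $\tilde K=\{w\in K:h(w)=0\}$. The same inequalities, with $f=h$, give

$$\tilde K\cap W_k=\{p\in P_k:h(p)=h(p_k)\}+\{s\in S_k:h(s)=h(s_k)\}.$$

The first summand is a polyhedron. The second has smaller dimension than $S_k$, and it is unchanged by adding $\mathbb R_+e$ because $h(e)=0$. So $\tilde K$ has width at most $\rho-1$, and $\tilde K\cap L=K\cap L$.

By induction, $\ell$ has an affine extension $\tilde g$ that is nonnegative on $\tilde K$ and uses only the exponents $0,\ldots,\rho-1$. Then $g=\tilde g+M^\rho h$ extends $\ell$. It equals $\tilde g$ on $\tilde K$ and has positive leading coefficient on $K\setminus\tilde K$, so it is valid. □

## 3 Weak and strong duality

For a plan $x$ and a price system $y$, put

$$\Delta_k(x,y)=\sum_{i=1}^k\Big[(c_i-A_{ii}'y_i-A_{i+1,i}'y_{i+1})'x_i+y_i'\big((Ax)_i-b_i\big)\Big].$$

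Collecting terms gives

$$C_k(x)=B_k(y)+\tau_k(x,y)+\Delta_k(x,y). \tag{4}$$

For $x\in X$, every term of $\Delta_k$ is nonnegative. *Complementary slackness* means that $\Delta_k(x,y)=0$ for all $k$.

The *big-M dual* of (P) is

$$\max\ G(y)=\inf_{x\in E}\ \liminf_{k\to\infty}\big(B_k(y)+\tau_k(x,y)\big) \tag{$D_M$}$$

over all price systems $y$. For $y\in Y$, this objective is $B(y)$ plus the boundary term $\inf_{x\in E}\liminf_k\tau_k(x,y)$. The boundary term is unaffected by the data and prices of any finite set of periods.

**Theorem 3.1 (Weak duality)** *Every $x\in X$ and every price system $y$ satisfy $G(y)\le C(x)$.*

**Proof:** We have $x\in E$, and (4) gives $B_k(y)+\tau_k(x,y)\le C_k(x)$. □

**Definition 3.2** *A plan $x^*\in X$ and a price system $y$ satisfy* relative transversality *if*

$$\liminf_{k\to\infty}\tau_k(x-x^*,y)\ge0\qquad\text{for all }x\in E.$$

*When $C^*$ is finite, a sequence $y\in\prod_i\mathbb M^{m_i}$ is a* shadow price *if*

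$$C(x)\ge C^*+y\cdot d\qquad\text{for all }d\in Z,\ x\in X_{b+d}. \tag{5}$$

For real $y$, condition (5) is the support inequality $v(b+d)\ge v(b)+y\cdot d$ on $Z$.

**Lemma 3.3** *Let $C^*$ be finite. Then $y$ is a shadow price if and only if it is a price system with $G(y)=C^*$.*

**Proof:** Let $y$ be a price system with $G(y)=C^*$, and let $x\in X_{b+d}$ with $d\in Z$. For large $k$ we have $\Delta_k(x,y)\ge y\cdot d$, so

$$C_k(x)-y\cdot d\ge B_k(y)+\tau_k(x,y).$$

Given a real $\varepsilon>0$, the right side is eventually at least $C^*-\varepsilon$, and eventually $C_k(x)\le C(x)+\varepsilon$. Now (3) gives (5).

Conversely, assume (5), and fix $x\in X$. If $d\in Z$ is a unit coordinate vector, then $x\in X_{b-\theta d}$ for all $\theta>0$. Hence $y\cdot d\ge-(C(x)-C^*)/\theta$, and $y\ge0$ by (3). If $u$ is a unit coordinate vector in the primal space, then $Au\in Z$ and $x+\theta u\in X_{b+\theta Au}$. In the same way, $C(u)-y\cdot Au\ge0$. These are the constraints (2).

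Now take any $x\in E$, and let $k$ be so large that $(Ax)_i\ge b_i$ for all $i>k$. Replacing $x_1,\ldots,x_k$ by zero gives a plan in $X_{b+d}$, where

$$d=(-b_1,\ldots,-b_k,\,-A_{k+1,k}x_k,\,0,\ldots).$$

For this plan, (5) reads

$$B_k(y)+\tau_k(x,y)\ge C^*-\sum_{i>k}c_i'x_i.$$

The last sum tends to zero, so $G(y)\ge C^*$. Theorem 3.1 gives equality. □

From now on we take $W=Z\times\mathbb R$, $e=(0,1)$, and

$$K=\{(d,t)\in W: C(x)\le t\text{ for some }x\in X_{b+d}\}.$$

This set is convex because $\Omega$ is convex.

**Lemma 3.4** *If $r<\infty$, then $K$ has width at most $r$.*

**Proof:** Let $k$ run through the infinitely many periods with $\operatorname{rank}A_{k+1,k}\le r$. The subspaces

$$W_k=\{(d,t):d\in Z_{k+1},\ d_{k+1}\in\operatorname{range}A_{k+1,k}\}$$

increase to $W$. Let $P_k$ consist of the $(d,t)\in W_k$ for which some $x_1,\ldots,x_k\ge0$ satisfy

$$(Ax)_i\ge b_i+d_i\ \ (i\le k),\qquad d_{k+1}=A_{k+1,k}x_k,\qquad t\ge C_k(x).$$

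It is a projection of a polyhedron, and hence a polyhedron.

Let $S_k$ consist of the $(d,t)\in W_k$ with $d_1=0,\ldots,d_k=0$ for which some nonnegative $x\in\Omega$ satisfies

$$A_{k+1,k+1}x_{k+1}\ge b_{k+1}+d_{k+1},\qquad (Ax)_i\ge b_i\ \ (i>k+1),\qquad t\ge\sum_{i>k}c_i'x_i.$$

This set is convex, is unchanged by adding $\mathbb R_+e$, and has dimension at most $r+1$.

Cutting a plan after period $k$, and splitting $d_{k+1}$ into $A_{k+1,k}x_k$ and the remainder, shows that $K\cap W_k\subseteq P_k+S_k$. Conversely, join the first $k$ blocks of a plan for a point of $P_k$ to the later blocks of a plan for a point of $S_k$. The result lies in $\Omega$ and shows that the sum of the two points is in $K$. □

We can now prove the main result.

**Theorem 3.5 (Strong duality)**

*(a) If $C^*$ is finite, then $(D_M)$ has an optimal solution, and its value is $C^*$. If also $r<\infty$, there is an optimal solution of degree at most $r$.*

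*(b) For any $x^*\in X$ and any price system $y^*$, the following are equivalent:*

*(i) $x^*$ and $y^*$ satisfy complementary slackness and relative transversality;*

*(ii) $x^*$ is optimal for (P), $y^*$ is optimal for $(D_M)$, and $C(x^*)=G(y^*)$;*

*(iii) $x^*$ is optimal for (P), and $y^*$ is a shadow price.*

*In particular, $x^*\in X$ is optimal if and only if (i) holds for some price system, which may be taken of degree at most $r$ when $r<\infty$.*

**Proof:** (a) The line $L=\mathbb Re$ meets $K$, and $\ell(0,t)=t-C^*$ is valid on it. Theorem 2.4 gives a valid extension, which must have the form

$$g(d,t)=t-C^*-y\cdot d$$

with $y\in\prod_i\mathbb M^{m_i}$. Validity of $g$ is condition (5). By lemma 3.3 and theorem 3.1, $y$ is optimal and $G(y)=C^*$. The degree bound follows from lemma 3.4 and the second claim of theorem 2.4.

(b) Under complementary slackness, (4) gives

$$B_k(y^*)+\tau_k(x,y^*)=C_k(x^*)+\tau_k(x-x^*,y^*),$$

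so that

$$G(y^*)=C(x^*)+\inf_{x\in E}\liminf_{k\to\infty}\tau_k(x-x^*,y^*). \tag{6}$$

*(i) ⇒ (ii).* The infimum in (6) is zero. Apply theorem 3.1.

*(ii) ⇒ (i).* For each real $\varepsilon>0$, we eventually have $B_k(y^*)+\tau_k(x^*,y^*)\ge C(x^*)-\varepsilon$. By (4), eventually $\Delta_k(x^*,y^*)\le2\varepsilon$. Since $\Delta_k(x^*,y^*)$ is nonnegative and nondecreasing, (3) shows that it is zero for all $k$. Relative transversality now follows from (6).

*(ii) ⇔ (iii).* This is lemma 3.3 together with theorem 3.1. □

**Remark:** Suppose (R) holds with $E$ in place of $X$, as it does when the matrices $A_{k+1,k}$ are eventually nonnegative. For a pair meeting the conditions of [18, theorem 3.7], identity (4) shows that $\tau_k(x^*,y^*)$ converges, necessarily to zero. Such a pair therefore satisfies (i), with $G(y^*)=B(y^*)$.

The next two examples show that both of our changes to (D) are needed.

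**Example 3.6 (The boundary term)** Minimize $x_1$ subject to $x_k\ge1-1/k$ for $k\ge1$ and $x_{k-1}-x_k\ge0$ for $k\ge2$. Here $r=1$, $A_{k+1,k}\ge0$, and $x^*=(1,1,\ldots)$ is optimal.

Suppose a price system had $B_k(y)\to1$. Then (4) and $\tau_k\ge0$ would give complementary slackness with $x^*$. Every constraint with a nonzero right hand side is slack at $x^*$, so $B_k(y)=0$ for all $k$, a contradiction.

In the remaining examples, an equation stands for two inequalities and a free variable for the difference of two nonnegative ones. Neither convention changes any rank.

**Example 3.7 (The exponents)** Let $j$ range over $\{1,\ldots,n\}$ or over all positive integers. Choose periods $t_1<t_2<\cdots$ and distinct rationals $q_j\ge0$. With variables $u_k\ge0$ and free variables $s_{jk}$ for $k\ge t_j$, minimize $\sum_ku_k$ subject to

$$s_{j,t_j}=0,\qquad s_{j,k+1}=s_{jk},\qquad u_k+\sum_{j:\,t_j\le k}k^{q_j}s_{jk}\ge2^{-k}.$$

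Then $C^*=1$, and $\operatorname{rank}A_{k+1,k}$ is the number of $j$ with $t_j\le k$.

Let $y$ be optimal for $(D_M)$. For finitely supported $\sigma$, changing the initial conditions to $s_{j,t_j}=\sigma_j$ is a perturbation $d\in Z$. It satisfies $y\cdot d=-\sum_j\pi_j\sigma_j$, where each $\pi_j$ is a difference of two entries of $y$.

Suppose $\sigma\neq0$, and that its nonzero entry with the largest $q_j$ is positive. Then $\phi_k=\sum_{j:\,t_j\le k}k^{q_j}\sigma_j$ eventually exceeds a positive constant. For $\theta>0$, apply (5) to the plan $s_{jk}=\theta\sigma_j$, $u_k=\max(0,2^{-k}-\theta\phi_k)$. This gives

$$\sum_j\pi_j\sigma_j\ \ge\ \sum_k\min(2^{-k}/\theta,\ \phi_k).$$

The right side tends to $+\infty$ as $\theta\downarrow0$. Hence each $\pi_j$ exceeds every real, and so does $\pi_j-a\pi_l$ whenever $q_l<q_j$ and $a$ is real. The leading exponents of the $\pi_j$ are therefore positive and strictly ordered in the same way as the $q_j$.

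With $n$ indices we have $r=n$, and every optimal $y$ uses at least $r$ positive exponents. So the degree bound in theorem 3.5 is sharp. If the $q_j$ enumerate the nonnegative rationals, the exponents of every optimal $y$ include an infinite densely ordered set. Thus integer exponents do not suffice for $r=\infty$. Spacing out the $t_j$ makes the ranks grow as slowly as desired.

## 4 Optimal dual solutions as shadow prices

Throughout this section $C^*$ is finite. The *marginal value* of a direction $d\in Z$ is

$$v'(b;d)=\inf_{\theta>0}\frac{v(b+\theta d)-C^*}{\theta}\in[-\infty,\infty].$$

By convexity of $v$, this is its one-sided directional derivative. For $a\in\mathbb M$, let $[a]\in[-\infty,\infty]$ be the limit of $a$ as $M\to\infty$.

**Theorem 4.1 (Marginal values)** *For every $d\in Z$,*

$$v'(b;d)=\sup\{[y\cdot d]: y\text{ is optimal for }(D_M)\}.$$

*The supremum is attained if $v'(b;d)<+\infty$. If $r<\infty$, both claims remain true with $y$ restricted to degree at most $r$.*

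**Proof:** We may assume $d\ne0$. Optimal solutions exist by theorem 3.5, and by (5) each satisfies

$$-v'(b;-d)\le[y\cdot d]\le v'(b;d).$$

This settles the cases $v'(b;d)=-\infty$ and $v'(b;-d)=-\infty$.

In the remaining case, the reals $\alpha$ with $-v'(b;-d)\le\alpha\le v'(b;d)$ form a nonempty closed interval with supremum $v'(b;d)$. For each such $\alpha$, the function $\ell(\theta d,t)=t-C^*-\theta\alpha$ is valid on $\mathbb Rd\times\mathbb R$. Extending it as in the proof of theorem 3.5(a) gives an optimal $y$ with $y\cdot d=\alpha$, of degree at most $r$ if $r<\infty$. □

**Remarks:**

1. The support inequality cannot be required for all perturbations with infinite support. In example 3.6, every optimal $y$ has $b_i'y_i=0$ for all $i$, while the perturbation $d=-b$ lowers the value from $1$ to $0$.

2. Transversality must be tested on $E$, and not just on $X$, to obtain a shadow price. Minimize $-x_1$ subject to $-x_1\ge0$ and, for $i\ge2$, $x_i-x_{i-1}\ge0$ and $x_{i-1}-x_i\ge0$. Then $X=\{0\}$, so (R) holds. The prices $y_1=0$ and $y_i=(1,0)'$ for $i\ge2$ satisfy the conditions of [18, theorem 3.7]. Yet lowering $b_1$ by one lowers the optimal value by one. Thus the support theorem [18, theorem 4.2], as stated in the technical report, needs (R) for the perturbed feasible sets as well. Its proof uses the assumption in that form.

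We next determine when $M$ can be avoided.

**Theorem 4.2 (Real shadow prices)** *Let $C^*$ be finite and $r<\infty$. A real shadow price exists if and only if*

$$v'(b;-\mathbf 1^N)>-\infty\qquad\text{for all }N. \tag{7}$$

**Proof:** Necessity is immediate from (5). For sufficiency, use lemmas 3.4 and 2.3 to choose $N$ such that every valid real function on $L=Z_N\times\mathbb R$ has a valid real extension to $W$.

Put $\kappa=-v'(b;-\mathbf 1^N)$. Since $v$ is nondecreasing, $0\le\kappa<\infty$, and for $d\in Z_N$ we have

$$v(b+d)\ge v(b-\|d\|_\infty\mathbf 1^N)\ge C^*-\kappa\|d\|_\infty.$$

So $K\cap L$ is disjoint from the open convex subset $O=\{(d,t):t<C^*-\kappa\|d\|_\infty\}$ of $L$. Separation gives a real affine function $\ell$ on $L$ that is nonnegative on $K\cap L$ and negative on $O$.

In particular, $\ell(0,t)$ is negative for $t<C^*$ and nonnegative for $t>C^*$. After positive scaling, $\ell(0,t)=t-C^*$. A valid real extension of $\ell$ has the form $t-C^*-y\cdot d$, and $y$ is a real shadow price. □

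**Example 4.3 (Finite rank is needed)** Choose periods $1<t_1<t_2<\cdots$. A nonnegative variable $a$ is introduced in period 1, and nonnegative variables $u_j,s_j,w_j$ are introduced in period $t_j$. Each is copied from period to period by equations. The other constraints are

$$
\begin{aligned}
&a\le0&&\text{in period }1,\\
&u_j\le a,\quad s_j\le0&&\text{in period }t_j,\\
&u_j\le ks_j+w_j/k&&\text{in each period }k\ge t_j.
\end{aligned}
$$

The only costs are $-u_j$, charged in period $t_j$.

Relax the first $N$ periods by $\theta\ge0$. If $t_j>N$, then $s_j=0$, which forces $u_j=0$. If $t_j\le N$, then $u_j\le(N+1)\theta$ in period $t_j$. Hence $C^*=0$ and $v'(b;-\mathbf 1^N)\ge-N(N+1)$, so (7) holds.

Suppose a real shadow price assigns $\pi_0$ to the constraint $-a\ge0$ and $\pi_j$ to $-s_j\ge0$. Given $m$ and $\delta>0$, take $a=1$, take $(u_j,s_j,w_j)=(1,\delta,1/\delta)$ for $j\le m$, and set the other variables to zero. Then (5) gives

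$$m\le\pi_0+\delta\sum_{j\le m}\pi_j.$$

Letting $\delta\downarrow0$ yields $\pi_0\ge m$ for every $m$, which is impossible. Again the ranks can be made to grow as slowly as desired.

We now return to the ordinary dual. The boundary term disappears at optimal prices when the linking matrices are nonnegative and the optimal stocks can eventually be cut by a fixed fraction.

**Corollary 4.4** *Let $x^*$ be optimal for (P). Suppose there are $\hat x\in E$ and $\gamma<1$ such that, for all large $k$,*

$$A_{k+1,k}\ge0\qquad\text{and}\qquad A_{k+1,k}\hat x_k\le\gamma A_{k+1,k}x_k^*.$$

*Then the shadow prices are exactly the price systems with $B_k(y)\to C^*$. If also $r<\infty$, strong duality holds for (P) and (D) if and only if (7) holds. In that case the optimal solutions of (D) are exactly the real shadow prices.*

**Proof:** For large $k$, we have $\tau_k(x,y)\ge0$ for all $x\in E$ and all price systems $y$. Hence $G(y)\ge\liminf_kB_k(y)$. By theorem 3.1, $B(y)\le C^*$ on $Y$. By lemma 3.3, every price system with $B_k(y)\to C^*$ is a shadow price.

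Conversely, let $y$ be a shadow price. For large $k$,

$$\tau_k(\hat x-x^*,y)\le-(1-\gamma)\tau_k(x^*,y)\le0.$$

Relative transversality gives $\tau_k(x^*,y)\to0$. Complementary slackness and (4) then give $B_k(y)\to C^*$. The remaining claims follow from theorem 4.2. □

Under (R), without the sign and stock conditions of the corollary, there is still an exact primal criterion. Allow the planner to buy or sell multiples of the stock $A_{k+1,k}x_k^*$ at a fee $\varepsilon_k$ per multiple. Strong duality holds precisely when, for some fees tending to zero, no finite revision of $x^*$ is profitable and the marginal values of finite relaxations remain finite.

**Theorem 4.5** *Assume (R) and $r<\infty$. For $x^*\in X$, the following are equivalent:*

*(i) $x^*$ is optimal for (P), and (D) has an optimal solution of value $C(x^*)$;*

*(ii) there are nonnegative reals $\varepsilon_k\to0$ and reals $\kappa_N$ such that*

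$$C(x)+\sum_k\varepsilon_k|\lambda_k|\ge C(x^*)-\kappa_N\theta$$

*whenever $N\ge1$, $\theta\ge0$, $\lambda$ is a finitely supported real sequence, $x\ge0$ differs from $x^*$ in finitely many blocks, and*

$$(Ax)_i+\lambda_{i-1}A_{i,i-1}x_{i-1}^*\ge b_i-\theta\mathbf 1_i^N\qquad(i=1,2,\ldots). \tag{8}$$

**Proof:** Under complementary slackness, $\tau_k(x^*,y)=C_k(x^*)-B_k(y)$. By [18, theorem 3.7], as stated in section 1, condition (i) is therefore equivalent to the existence of a real price system $y$, complementary to $x^*$, with $\tau_k(x^*,y)\to0$.

*(i) ⇒ (ii).* Take such a $y$, and put $\varepsilon_k=|\tau_k(x^*,y)|$ and $\kappa_N=y\cdot\mathbf 1^N$. For $x$ and $\lambda$ as in (ii) and for large $k$, (4) and (8) give

$$C(x)-C(x^*)=\Delta_k(x,y)\ge-\sum_i\lambda_i\tau_i(x^*,y)-\kappa_N\theta.$$

This implies the required inequality.

*(ii) ⇒ (i).* Add variables $\lambda_k^+,\lambda_k^-\ge0$ to period $k$, each with cost $\varepsilon_k$. Impose (8) with $\theta=0$ and $\lambda=\lambda^+-\lambda^-$. Replace $\Omega$ by the set of sequences that differ from $(x^*,0,0)$ in finitely many blocks, as permitted in section 2.

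The new columns of the linking matrices lie in the range of $A_{k+1,k}$, so the linking rank is still $r$. By (ii), the plan $(x^*,0,0)$ is optimal for the new program, and that program satisfies (7). Theorem 4.2 gives it a real shadow price $y$.

By lemma 3.3 and theorem 3.5(b), $y$ satisfies (2) and is complementary to $x^*$. The dual constraints for $\lambda_k^\pm$ give $|\tau_k(x^*,y)|\le\varepsilon_k$, so $\tau_k(x^*,y)\to0$. □

## 5 An application to multi-item production planning

The application in [18] has one item and no capacity limits. We allow $n$ items, time-varying technology, and arbitrary linear side constraints:

$$\min\ \sum_{i=1}^\infty(f_i'u_i+h_i'I_i)$$

subject to

$$I_{i-1}+R_iu_i-I_i\ge D_i,\qquad Q_iu_i\ge a_i,\qquad u_i,I_i\ge0\qquad(i=1,2,\ldots).$$

Here $I_i\in\mathbb R^n$ is inventory, with $I_0=0$, and $D_i$ is demand. The vector $u_i$ lists finitely many activity levels. The matrix $R_i$ gives their net outputs and may have negative entries, as when one item is a component of another. The side constraints can express capacities or required work. All entries of the discounted costs $f_i$ and $h_i$ are positive.

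With $y_i=(w_i,z_i)\ge0$, the dual constraints are

$$R_i'w_i+Q_i'z_i\le f_i,\qquad w_{i+1}\le w_i+h_i. \tag{9}$$

Say that item $j$ *can be bought* in period $i$ if some activity has the $j$th unit vector as its column in $R_i$ and a zero column in $Q_i$.

**Theorem 5.1** *Suppose the problem is feasible and that, from some period on, its constraints can be met without inventory at finite total cost. Then it has an optimal plan and a shadow price $y$ of degree at most $n$ with $B_k(y)\to C^*$. If, in addition, each item can be bought in at least one period, then strong duality holds with the ordinary dual (D).*

**Proof:** Since all costs are positive, every sublevel set of $C$ in $X$ is bounded in each coordinate. It is closed in the product topology by Fatou's lemma, and hence compact. So an optimal plan $x^*$ exists.

The linking matrices are nonnegative and have rank $n$, and corollary 4.4 applies with $\gamma=0$. Together with theorem 3.5, it gives the required $y$.

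If item $j$ can be bought in period $i$, then (9) bounds the $j$th entry of $w_i$, and of every later $w_k$, by a real number. A nonnegative element of $\mathbb M$ with a real upper bound is real. So if every item can be bought, there is an $N$ such that $w_k$ is real for all $k\ge N$.

The nonreal entries of $y$ now fall into finite groups: those in $y_1,\ldots,y_N$, and those in $z_i$ for each $i>N$. No constraint in (9) involves two groups, and each group occurs in only finitely many constraints. In each group, substitute for $M$ a real number so large that all the prices and dual slacks concerned keep their signs.

The result is a real price system that is still complementary to $x^*$. For $k\ge N$, the quantity $\tau_k(x,y)=w_{k+1}'I_k$ is unchanged, so relative transversality persists. By theorem 3.5(b) we have a real shadow price, and corollary 4.4 completes the proof. □

The purchase condition cannot simply be omitted. Take one item that cannot be produced, with zero demand and $h_i=1$. In period $i$, a job of size $4^{-i}$ must be done. Each unit of it costs $2^i+1$, or costs $1$ and consumes one unit of the item. Only the first method is feasible, and its total cost is finite.

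Complementary slackness forces $z_i=2^i+1$, so (9) requires $2^i\le w_i\le w_1+i-1$ for all $i$. No real prices satisfy this, whereas $w_i=M$ gives a shadow price.

## Appendix

**Proof of lemma 2.2:** (a) We use the following case of [16, theorem 28.2]. Suppose an affine function is minimized over a finite dimensional convex set, subject to finitely many affine equations and inequalities. If the infimum is finite and some feasible point lies in the relative interior of the set, then Lagrange multipliers exist.

Let $\ell$ be the given function. Minimize $\ell(w)$ over $(w,p,s)\in L\times V\times S$, subject to $p\in P$ and $p+s-w=0$. The infimum is nonnegative, and there is a feasible point with $s\in\operatorname{ri}S$. Hence some linear function $\mu$ on $V$ satisfies

$$\ell(w)+\mu(p+s-w)\ge0\qquad(w\in L,\ p\in P,\ s\in S).$$

The affine function $\ell-\mu$ is thus bounded below on $L$, so it equals the constant $\ell(0)$ there. The required extension is $\ell(0)+\mu$.

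(b) By [16, theorem 20.2], a nonempty polyhedron that misses the relative interior of a nonempty convex set can be separated from that set by a hyperplane not containing the set. Applied to $L-P$ and $S$, this gives a linear $h$ and a real $\alpha$ such that $h\le\alpha$ on $L-P$, $h\ge\alpha$ on $S$, and $h>\alpha$ somewhere on $S$.

The first inequality forces $h=0$ on $L$ and $h\ge-\alpha$ on $P$. Hence $h\ge0$ on $P+S$. At a common point of $S$ and $L-P$ we have $h=\alpha$, so $h$ is not constant on $S$. □

**Lemma A.1** *Let $J$ be a finite set of exponents containing $0$, and let $\beta>\max J$ be rational. Suppose the elements of $\Lambda,\Upsilon\subseteq\mathbb M$ use only exponents in $J$, and that $\Lambda\le\Upsilon$ elementwise. Then $\Lambda\le\gamma\le\Upsilon$ for some $\gamma\in\mathbb M$ whose exponents are all less than $\beta$.*

**Proof:** We use induction on $|J|$. Put $q=\max J$. If $\Lambda$ is empty, take $\gamma=-M^{(q+\beta)/2}$. If $\Upsilon$ is empty, take $\gamma=M^{(q+\beta)/2}$.

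Otherwise, let $\alpha$ be the supremum of the coefficients of $M^q$ in $\Lambda$. It is finite, and it is at most every coefficient of $M^q$ in $\Upsilon$. If $q=0$, take $\gamma=\alpha$.

If $q>0$, keep the elements of $\Lambda$ and $\Upsilon$ whose coefficient of $M^q$ equals $\alpha$, and subtract $\alpha M^q$ from each. By induction, some $\tilde\gamma$ with all exponents less than $q$ lies between the two resulting sets. Take $\gamma=\alpha M^q+\tilde\gamma$. For the discarded elements, the required inequality is decided by the coefficient of $M^q$. □

**Proof of the first claim of theorem 2.4:** Since $W$ has a countable basis, it suffices to extend a valid function $g:L\to\mathbb M$ from a finite dimensional subspace $L$ to $L+\mathbb Ru$, where $u\notin L$. The values of $g$ use only finitely many exponents. Put

$$
\begin{aligned}
\Lambda&=\{-g(w)/a:\ w\in L,\ a>0,\ w+au\in K\},\\
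\Upsilon&=\{g(\bar w)/\bar a:\ \bar w\in L,\ \bar a>0,\ \bar w-\bar au\in K\}.
\end{aligned}
$$

For any such $w,a,\bar w,\bar a$, convexity places $(\bar aw+a\bar w)/(a+\bar a)$ in $K\cap L$. Hence $\bar ag(w)+ag(\bar w)\ge0$, so $\Lambda\le\Upsilon$. With $\gamma$ from lemma A.1, the formula $g(w+au)=g(w)+a\gamma$ for $w\in L$ and $a\in\mathbb R$ defines a valid extension. □
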